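\documentclass{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ip}[2]{\langle\!\langle #1,#2\rangle\!\rangle}
\DeclareMathOperator{\meas}{meas}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{Generic Solvability of Quasi-variational Inequalities without Compactness or Monotonicity: the Sharp H\"older Exponent and an Application to Time-dependent Exchange Economies}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider quasi-variational inequalities in which a parameter from a compact convex set is coupled with a time-dependent decision in $L^2([0,1],\R^k)$. The known existence theorems need either norm compact constraint sets, which excludes budget sets, or some monotonicity or weak continuity of the operator. We prove that, for superposition operators, none of these is needed after an arbitrarily small additive perturbation. If the integrand is H\"older continuous with exponent $\alpha>1-1/k$, the problem is solvable for a residual and prevalent set of perturbations and, under an entropy bound, for almost every Brownian path. The exponent is sharp: for every $\alpha<1-1/k$ there is a problem which is unsolvable for almost every small perturbation. As an application, we show that a time-dependent exchange economy with consumption externalities and memory has, for almost all tastes, a competitive equilibrium whose markets clear at almost every instant. A smooth two-agent example shows that exceptional tastes do occur, and that perturbing the endowments does not restore existence.
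\end{abstract}

\section{Introduction}\label{intro}

The theory of variational inequalities (VI) goes back to Hartman and Stampacchia \cite{HS}. In a quasi-variational inequality (QVI) the constraint set moves with the unknown, as a budget set moves with the price. Let $D$ be a non-empty convex compact subset of a Banach space $X$, and let $L=L^2([0,1],\R^k)$ with inner product $\ip{\cdot}{\cdot}$. Consider a constraint map $K:D\to 2^L$, an operator $F$ from the graph of $K$ into $L$, and a function $f:D\times L\to X^*$. The problem QVI$(F,f,K)$ asks for $\tilde d\in D$ and $\tilde x\in K(\tilde d)$ such that
\begin{equation}\label{qvi}
\langle f(\tilde d,\tilde x),d-\tilde d\rangle+\ip{F(\tilde d,\tilde x)}{z-\tilde x}\ge 0
\quad\text{for all }(d,z)\in D\times K(\tilde d).
\end{equation}

Problems of this form, with $F$ and $f$ independent of $d$, were studied in finite dimensions by Aussel et al.\ \cite{ADMS} in connection with Radner equilibria. Sultana and Valecha \cite{SV} carried them to Banach spaces in order to treat time-dependent exchange economies, for which see also \cite{CZ,DMV}. Using a theorem of Tan \cite{Tan}, they obtained solutions without monotonicity of $F$ when $K(D)$ is norm compact, and their equilibrium theorem has the same compactness hypothesis. This hypothesis fails in the intended application. The budget set of an agent with endowment $e\neq0$ contains the order interval $[0,e]$, which is not compact in $L^2$.

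The usual alternative is the weak topology. One then needs a monotonicity or weak continuity property, such as pseudomonotonicity or Fan hemicontinuity; see Maugeri and Raciti \cite{MR} and Kanzow and Steck \cite{KS}. Problems with memory are likewise treated under strong monotonicity \cite{MBZ}, or under conditions which make the relevant instantaneous solution sets convex \cite{PS}. The operators of time-dependent models, however, are superposition operators
\begin{equation}\label{F}
F(d,x)(t)=\varphi(t,d,x(t)),
\end{equation}
where $d$ collects prices, stocks and other non-local quantities. Testing with rapidly oscillating functions shows that such an operator is pseudomonotone in the sense of Br\'ezis only if it is monotone, and weakly continuous only if it is affine. General non-monotone time-dependent problems therefore fall outside both approaches.

This article gives an existence theory for them. A solution can fail to exist even when $\varphi$ is smooth, so the question is whether such failures are exceptional. We fix all the data and perturb $F$ only by a function $b(t)$ of time. The answer depends on a single exponent.
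\begin{itemize}
\item If $\varphi$ is H\"older continuous in $x$ with exponent $\alpha>1-1/k$, then QVI$(F-b,f,K)$ is solvable for a residual and prevalent set of $b$, simultaneously for all continuous $f$. Under an entropy bound one may take for $b$ almost any Brownian path, of arbitrarily small variance (Theorems \ref{bounded} and \ref{unbounded}).
\item For every $\alpha<1-1/k$ there is a problem which is \emph{unsolvable} for almost every small $b$, in the sense of both category and prevalence (Theorem \ref{sharp}). We do not decide the borderline case $\alpha=1-1/k$.
\end{itemize}

We then turn to exchange economies in which the utility of each agent depends on the current and past consumption of all agents. Existence theorems for interdependent preferences in infinite dimensions, of which that of Podczeck and Yannelis \cite{PY} is a recent and general one, rest on a continuity property in a topology that makes the feasible allocations compact. Utilities with instantaneous externalities are in general not weakly continuous, and Theorem \ref{noeq} shows that they can destroy existence. Theorem \ref{economy} shows that an equilibrium nevertheless exists for almost all tastes. Its markets clear at almost every instant, and not only on average as in \cite{SV}.

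As in \cite{ADMS,SV}, we reduce the QVI to a VI on $D$. The new point is that a typical $b$ avoids, for all $d$ at once, the values at which a certain selection of instantaneous solutions can jump. Several ingredients have earlier sources. Bielawski and G\'orniewicz \cite{BG} used the fixed point index to select solutions of implicit differential equations, under the hypothesis that the solution sets are zero-dimensional. Bisection by means of the degree is known in numerical analysis \cite{Ke}. Brownian estimates that are uniform over Lipschitz paths are due to Davie \cite{Da}, and regularization of differential equations by prevalent perturbations is due to Galeati and Gubinelli \cite{GG}. Our economy without equilibrium adapts a device of Levy and McLennan \cite{LM}, namely a function which no Lipschitz path can follow. The use of welfare weights is due to Negishi \cite{Ne}.

\section{Preliminaries and notations}\label{prel}

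The time interval is normalized to $[0,1]$. We write $\meas$ and $\vol$ for Lebesgue measure on $[0,1]$ and on $\R^k$. Let $Y=C(\R^k,\R^k)$, with the separable metrizable topology of locally uniform convergence. For compact $H\subset\R^k$ put $\|g\|_H=\max_H|g|$. By passing to almost everywhere convergent subsequences, one sees that continuous maps between separable metric spaces preserve convergence in measure. This applies in particular to composition and evaluation in $Y$.

\begin{definition}\label{family}
Let $D$ be a compact metric space. A \emph{continuous family} $(g_d)_{d\in D}$ consists of measurable maps $g_d:[0,1]\to Y$ such that $g_{d_n}\to g_d$ in measure whenever $d_n\to d$. We write $g_d(t,w)$ for $g_d(t)(w)$.

The family is \emph{thin} if for each compact $H\subset\R^k$ there are $c>0$ and $\kappa<2$ with the following property. For every $r\in(0,1)$ there is a set $D_r\subset D$ of at most $\exp(cr^{-\kappa})$ points such that each $d\in D$ has some $d'\in D_r$ with $\|g_d(t)-g_{d'}(t)\|_H\le r$ for a.e.\ $t$.
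\end{definition}

Every map which is measurable in $t$ and continuous in $(d,w)$ gives a continuous family. A bounded set in the H\"older space $C^{0,\beta}([0,1],\R^l)$, $0<\beta\le1$, has uniform $r$-nets of at most $\exp(cr^{-1/\beta})$ points \cite{KT}. Hence a family indexed by such a set is thin if $\beta>1/2$ and $g_d$ is Lipschitz in $d$ for the uniform norms.

Throughout, $B$ denotes either $C([0,1],\R^k)$ or $L^\infty([0,1],\R^k)$, and $W$ is a standard Brownian motion in $\R^k$. A Borel set $U\subset B$ is \emph{prevalent} if there is a random element $\Xi$ of $B$, with compactly supported law, such that $\PP(b+\Xi\in U)=1$ for all $b\in B$. Prevalent sets are dense, and a countable intersection of prevalent sets is prevalent \cite{HSY}.

\begin{definition}
A subset of $B$ is \emph{large} if it contains a countable intersection of open prevalent sets.
\end{definition}

Thus a large set contains a dense prevalent $G_\delta$, and countable intersections of large sets are large.

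We use the standard properties of the Brouwer degree \cite{De}. Call $g\in Y$ \emph{admissible} if, for every $z\in\R^k$, the set $g^{-1}(z)$ is bounded and $\deg(g,U,z)\ne0$ for the open balls $U$ containing it. The next lemma records two standard facts about Robinson's normal map \cite{Ro}.

\begin{lemma}\label{normal}
Let $\Pi$ be the projection onto a non-empty closed convex set $C\subset\R^k$. Let $\phi:C\to\R^k$ be continuous and put $g(w)=\phi(\Pi w)+w-\Pi w$.
\begin{enumerate}
\item[(i)] If $g(w)=z$, then $x=\Pi w$ satisfies $\langle\phi(x)-z,y-x\rangle\ge0$ for all $y\in C$.
\item[(ii)] The map $g$ is admissible if $C$ is bounded, or if for some $x_0\in C$ we have $\langle\phi(x),x-x_0\rangle/|x|\to\infty$ as $|x|\to\infty$ in $C$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) is the inequality $\langle w-\Pi w,y-\Pi w\rangle\le0$. For (ii), take any $x_0\in C$ if $C$ is bounded. For $s\in[0,1]$ put
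\[
\phi_s(x)=s(\phi(x)-z)+(1-s)(x-x_0),\qquad g_s(w)=\phi_s(\Pi w)+w-\Pi w .
\]
If $g_s(w)=0$ and $x=\Pi w$, then $\langle\phi_s(x),x-x_0\rangle\le0$ by (i). This bounds $x$, and hence $w=x-\phi_s(x)$, uniformly in $s$. So $g_1=g-z$ has the same degree on large balls as $g_0(w)=w-x_0$, which is $1$.
\end{proof}

\begin{theorem}[\cite{Br}]\label{browder}
Let $D$ be a non-empty convex compact subset of a Banach space $X$ and let $T:D\to X^*$ be continuous. Then some $\tilde d\in D$ satisfies $\langle T(\tilde d),d-\tilde d\rangle\ge0$ for all $d\in D$.
\end{theorem}

\section{Existence Theorems on Quasi-variational Inequality Problems}\label{main}

\subsection{Continuous Selection of Solutions}

In this subsection $D$ is any compact metric space. Our goal is to solve $g_d(t,w(t))=b(t)$ in such a way that $w$ depends continuously on $d$. Let $\Sigma$ be the union of all hyperplanes $\{w\in\R^k:w_j=a\}$ with $1\le j\le k$ and $a$ a dyadic rational.

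\begin{lemma}\label{bisection}
Let $\mathcal G=\{(g,z)\in Y\times\R^k: g\text{ is admissible and }z\notin g(\Sigma)\}$. There is a continuous map $\sigma:\mathcal G\to\R^k$ with $g(\sigma(g,z))=z$.
\end{lemma}

\begin{proof}
Fix an enumeration of the open dyadic cubes. Their boundaries lie in $\Sigma$, so $\deg(g,Q,z)$ is defined for each such cube $Q$ and each $(g,z)\in\mathcal G$. By additivity of the degree, some cube of side $1$ has non-zero degree. Let $Q_0$ be the first one. Given $Q_n$, additivity shows that one of its $2^k$ children has non-zero degree. Let $Q_{n+1}$ be the first one. Define $\sigma(g,z)$ as the common point of the closures of the $Q_n$. Each $Q_n$ meets $g^{-1}(z)$, so $g(\sigma(g,z))=z$.

The cubes $Q_0,\dots,Q_n$ are determined by finitely many degrees, and each of these is locally constant on $\mathcal G$. Hence $Q_n$ is the same for all pairs in a neighbourhood of $(g,z)$ in $\mathcal G$. On that neighbourhood $\sigma$ varies by at most $2^{-n}\sqrt k$.
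\end{proof}

To use this lemma we need $b(t)\notin g_d(t,\Sigma)$ almost everywhere. The difficulty is that one function $b$ must serve uncountably many $d$. The next two lemmas deal with this.

\begin{lemma}\label{avoid}
Let $(g_d)$ be a continuous family and let $H\subset\R^k$ be non-empty and compact. Suppose $\vol g_d(t,H)=0$ for each $d$ and a.e.\ $t$. Then the set of $b\in B$ such that
\begin{equation}\label{miss}
\meas\{t:b(t)\in g_d(t,H)\}=0\quad\text{for every }d\in D
\end{equation}
is large.
\end{lemma}

\begin{proof}
Put $\Delta_d(t,z)=\dist(z,g_d(t,H))$ and $\mu(d,b)=\meas\{t:\Delta_d(t,b(t))=0\}$. The function $\Delta_d(\cdot,b(\cdot))$ depends continuously, in measure, on $(d,b)$. Hence $\mu$ is upper semi-continuous. As $D$ is compact,
\[
U_\epsilon=\{b\in B:\mu(d,b)<4\epsilon\text{ for all }d\in D\}
\]
is open. It suffices to prove that $U_\epsilon$ is prevalent for each $\epsilon>0$.

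Fix $\delta>0$. Since $g_d(t,H)$ is compact and null, dominated convergence gives $\eta_d>0$ with
\begin{equation}\label{small}
\int_0^1\min\bigl\{1,(2\delta)^{-k}\vol\{z:\Delta_d(t,z)\le\eta_d\}\bigr\}\,dt<\epsilon .
\end{equation}
By compactness there are $d_1,\dots,d_N$ such that every $d$ satisfies $\meas\{t:\|g_d(t)-g_{d_l}(t)\|_H>\eta_{d_l}\}<\epsilon$ for some $l$. Therefore, for all $d$ and $b$,
\begin{equation}\label{finite}
\mu(d,b)<\epsilon+\max_{l\le N}\meas\{t:\Delta_{d_l}(t,b(t))\le\eta_{d_l}\}.
\end{equation}

Divide $[0,1]$ into equal intervals $I_1,\dots,I_M$. Choose a continuous $\chi:[0,1]\to[0,1]$ which vanishes at their endpoints and equals $1$ outside a set of measure at most $\epsilon$. Let $\zeta_1,\dots,\zeta_M$ be independent and uniform on $[-\delta,\delta]^k$, and put $\xi(t)=\chi(t)\zeta_j$ for $t\in I_j$. For any $b\in B$, the variable
\[
S_l=\sum_{j=1}^M\meas\{t\in I_j:\Delta_{d_l}(t,b(t)+\zeta_j)\le\eta_{d_l}\}
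\]
is a sum of $M$ independent terms with values in $[0,1/M]$. Its variance is at most $1/M$, and its mean is less than $\epsilon$ by \eqref{small}. If $S_l\le2\epsilon$ for all $l$, then $b+\xi\in U_\epsilon$ by \eqref{finite}. Taking $M\ge N/(\delta\epsilon^2)$, we get from Chebyshev's inequality
\begin{equation}\label{probe}
\PP(b+\xi\notin U_\epsilon)\le\delta\quad\text{for every }b\in B .
\end{equation}

Now let $\xi_1,\xi_2,\dots$ be independent, with $\xi_n$ constructed in this way for $\delta=2^{-n}$. Each $\xi_n$ takes values in a compact subset of the ball of radius $2^{-n}\sqrt k$, so $\Xi=\sum_n\xi_n$ has compactly supported law. Conditioning on all terms but the $n$th and using \eqref{probe}, we find $\PP(b+\Xi\notin U_\epsilon)\le2^{-n}$ for all $n$ and $b$. Thus $U_\epsilon$ is prevalent.
\end{proof}

The random perturbation above is adapted to the family. For thin families, Brownian motion always works.

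\begin{lemma}\label{brown}
Let $(g_d)$ be a thin continuous family and let $H$ be a closed $(k-1)$-dimensional cube. Suppose $\alpha>1-1/k$ and $g_d(t)$ is $\alpha$-H\"older on $H$ for each $d$ and a.e.\ $t$. Then, for every $b_0\in B$ and $\varepsilon>0$, the function $b=b_0+\varepsilon W$ satisfies \eqref{miss} almost surely.
\end{lemma}

\begin{proof}
Replacing $g_d$ by $(g_d-b_0)/\varepsilon$, we may take $b=W$. Let $\nu$ be normalized Lebesgue measure on $H$ (a point mass if $k=1$), and put
\[
\nu_d(t,z,r)=\nu\{w\in H:|g_d(t,w)-z|\le r\}.
\]
Fix $s$ with $(k-1)/\alpha<s<k$. Set
\[
r_n=2^{-n^2},\qquad \tau_n=r_{n-1}^2/n^2,\qquad \epsilon_n=17k/n^2 .
\]
Let $n_0$ be a large integer and $\Lambda=r_{n_0}^{-s}$. Define the random sets
\[
E_n(d)=\{t:\nu_d(t,W_t,r_n)>\Lambda r_n^s\},\qquad n\ge n_0 .
\]
The set $E_{n_0}(d)$ is empty. If $W_t\in g_d(t,H)$, the H\"older condition gives $\nu_d(t,W_t,r)\ge c(d,t)r^{(k-1)/\alpha}$ for small $r$, with $c(d,t)>0$. Then $t\in E_n(d)$ for all large $n$. Hence
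\begin{equation}\label{scales}
\meas\{t:W_t\in g_d(t,H)\}\le\sum_{n>n_0}\meas\bigl(E_n(d)\setminus E_{n-1}(d)\bigr).
\end{equation}

Fix $n>n_0$ and abbreviate $r=r_n$, $R=r_{n-1}\ge8r$ and $\tau=\tau_n$. For $d'\in D_r$ and $t\in[\tau,1]$, let $A_t(d')$ be the event that either $|W_t-W_{t-\tau}|>R/4$, or
\begin{equation}\label{event}
\nu_{d'}(t,W_t,2r)>\Lambda r^s\quad\text{and}\quad\nu_{d'}(t,W_{t-\tau},R/2)\le\Lambda R^s .
\end{equation}
If $d'$ approximates $d$ as in Definition \ref{family}, the triangle inequality shows that $A_t(d')$ occurs for a.e.\ $t\ge\tau$ in $E_n(d)\setminus E_{n-1}(d)$.

We estimate the probability of $A_t(d')$ given the path up to time $t-\tau$. Write $z_0=W_{t-\tau}$. The first alternative has probability at most $16k\tau/R^2=16k/n^2$. If the second inequality in \eqref{event} holds, Fubini's theorem gives
\[
\int_{|z-z_0|\le R/4}\nu_{d'}(t,z,2r)\,dz\le(4r)^k\nu_{d'}(t,z_0,R/2)\le(4r)^k\Lambda R^s .
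\]
The conditional density of $W_t$ is at most $\tau^{-k/2}=(n/R)^k$. By Markov's inequality, the rest of $A_t(d')$ therefore has conditional probability at most
\[
(4n)^k(r/R)^{k-s}=(4n)^k2^{-(2n-1)(k-s)} .
\]
This does not involve $\Lambda$, and it is at most $k/n^2$ if $n_0$ is large. So the conditional probability of $A_t(d')$ is at most $\epsilon_n$.

For $u\in[0,\tau)$, let $S(u)$ count the times $t=u+j\tau\le1$, $j\ge1$, at which $A_t(d')$ occurs. Successive conditioning gives
\[
\mathbb E\,e^{S(u)}\le(1+2\epsilon_n)^{1/\tau}\le e^{2\epsilon_n/\tau}.
\]
Let $V(d')=\int_0^\tau S(u)\,du$, the measure of the set of all $t$ at which $A_t(d')$ occurs. Jensen's inequality yields $\mathbb E\,e^{V(d')/\tau}\le e^{2\epsilon_n/\tau}$, so $\PP(V(d')>3\epsilon_n)\le e^{-\epsilon_n/\tau}$. The probability that $V(d')>3\epsilon_n$ for some $d'\in D_r$ is thus at most
\[
\pi_n=\exp\bigl(c\,2^{\kappa n^2}-17k\,2^{2(n-1)^2}\bigr).
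\]
These numbers are summable because $\kappa<2$. With probability at least $1-\sum_{n>n_0}\pi_n$, the left side of \eqref{scales} is at most $\sum_{n>n_0}(\tau_n+3\epsilon_n)$ for all $d$ simultaneously. Letting $n_0\to\infty$ completes the proof.
\end{proof}

\begin{theorem}\label{selection}
Let $1-1/k<\alpha\le1$. Let $(g_d)_{d\in D}$ be a continuous family such that $g_d(t)$ is admissible and locally $\alpha$-H\"older for each $d$ and a.e.\ $t$. Let $\mathcal R$ be the set of $b\in B$ for which there are measurable functions $w_d:[0,1]\to\R^k$, continuous in measure with respect to $d$, such that
\[
g_d(t,w_d(t))=b(t)\quad\text{for each }d\in D\text{ and a.e.\ }t .
\]
Then $\mathcal R$ is large. If the family is thin, then $b_0+\varepsilon W\in\mathcal R$ almost surely, for every $b_0\in B$ and $\varepsilon>0$.
\end{theorem}

\begin{proof}
The set $\Sigma$ is a countable union of closed $(k-1)$-dimensional cubes $H$. Divide such a cube into $j^{k-1}$ equal subcubes. Their images under $g_d(t)$ have diameter $O(j^{-\alpha})$, so $\vol g_d(t,H)=O(j^{k-1-\alpha k})$. Letting $j\to\infty$ shows that this volume is zero.

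By Lemma \ref{avoid}, the set of $b$ satisfying \eqref{miss} for all these cubes is large. In the thin case it contains $b_0+\varepsilon W$ almost surely, by Lemma \ref{brown}. For such $b$ we have $(g_d(t),b(t))\in\mathcal G$ for each $d$ and a.e.\ $t$. By Lemma \ref{bisection}, the functions $w_d(t)=\sigma(g_d(t),b(t))$ have the required properties.
\end{proof}

\subsection{Case of Bounded Constraint Maps}

We return to problem \eqref{qvi}, with $D$ a non-empty convex compact subset of a Banach space $X$ and $F$ given by \eqref{F}. The constraint map combines pointwise constraints with $q\ge0$ constraints of budget type:
\[
K(d)=\bigl\{x\in L:\ x(t)\in C(t,d)\text{ a.e.},\ \ \ip{a_l(d)}{x}\le c_l(d)\text{ for }l=1,\dots,q\bigr\}.
\]
The sets $C(t,d)\subset\R^k$ are non-empty, closed and convex, with projections $\Pi_{t,d}$. We make the following assumptions.
\begin{itemize}
\item[(H1)] The maps $t\mapsto\varphi(t,d,\cdot)$ and $t\mapsto\Pi_{t,d}$ form continuous families. The maps $a_l:D\to L$ and $c_l:D\to\R$ are continuous.
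\item[(H2)] There is $\delta>0$ such that each $d\in D$ has a point $x_d\in K(d)$ with $\ip{a_l(d)}{x_d}\le c_l(d)-\delta$ for all $l$.
\item[(H3)] There is $\alpha\in(1-1/k,1]$ such that $\varphi(t,d,\cdot)$ is $\alpha$-H\"older on bounded subsets of $C(t,d)$, for each $d$ and a.e.\ $t$.
\end{itemize}
No uniformity is required of the H\"older constants. For $\lambda\in\R^q_+$ put
\begin{equation}\label{g}
g_{d,\lambda}(t,w)=\varphi(t,d,\Pi_{t,d}w)+\sum_l\lambda_la_l(d)(t)+w-\Pi_{t,d}w .
\end{equation}
The statements about Brownian motion need one more assumption.
\begin{itemize}
\item[(H4)] For each $N\in\mathbb N$, the family \eqref{g} indexed by $D\times[0,N]^q$ is thin.
\end{itemize}
For example, (H4) holds if $D$ is bounded in $C^{0,\beta}$ with $\beta>1/2$, the sets $C(t,d)$ do not depend on $d$, and $\varphi$ and $a_l$ are bounded and uniformly Lipschitz functions of $d(t)$.

\begin{theorem}\label{bounded}
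Assume (H1)--(H3). Suppose there is $\rho\in L^2([0,1])$ with $|x|+|\varphi(t,d,x)|\le\rho(t)$ for all $x\in C(t,d)$. Then there is a large set $\mathcal R\subset B$ such that QVI$(F-b,f,K)$ has a solution for every $b\in\mathcal R$ and every norm continuous $f:D\times L\to X^*$. If (H4) also holds, then $b_0+\varepsilon W\in\mathcal R$ almost surely, for every $b_0\in B$ and $\varepsilon>0$.
\end{theorem}

\begin{proof}
By (H1), the maps \eqref{g} form a continuous family on $D\times[0,N]^q$. They are admissible by Lemma \ref{normal}, and locally $\alpha$-H\"older because projections are non-expansive. Let $\mathcal R$ be the intersection over $N\in\mathbb N$ of the sets given by Theorem \ref{selection}. It remains to prove solvability for $b\in\mathcal R$.

Choose $N$ with
\begin{equation}\label{N}
\delta N>2\|\rho\|_{L^2}\bigl(\|\rho\|_{L^2}+\|b\|_{L^2}\bigr).
\end{equation}
Let $w_{d,\lambda}$ be the functions of Theorem \ref{selection} and put $\gamma(d,\lambda)(t)=\Pi_{t,d}w_{d,\lambda}(t)$. The map $\gamma$ is continuous in measure and dominated by $\rho$, so it is norm continuous from $D\times[0,N]^q$ into $L$. By Lemma \ref{normal}(i), $x=\gamma(d,\lambda)$ satisfies
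\begin{equation}\label{lower}
\ip{F(d,x)-b}{z-x}+\sum_l\lambda_l\ip{a_l(d)}{z-x}\ge0
\end{equation}
for all $z\in L$ with $z(t)\in C(t,d)$ a.e.

Apply Theorem \ref{browder} on $D\times[0,N]^q$ to the continuous map
\[
(d,\lambda)\longmapsto\Bigl(f(d,\gamma(d,\lambda)),\ \bigl(c_l(d)-\ip{a_l(d)}{\gamma(d,\lambda)}\bigr)_{l\le q}\Bigr).
\]
Let $(\tilde d,\tilde\lambda)$ be a solution. Put $\tilde x=\gamma(\tilde d,\tilde\lambda)$ and $s_l=c_l(\tilde d)-\ip{a_l(\tilde d)}{\tilde x}$. Then
\begin{equation}\label{upper}
\langle f(\tilde d,\tilde x),d-\tilde d\rangle\ge0\quad\text{for all }d\in D,
\end{equation}
and $s_l(\lambda_l-\tilde\lambda_l)\ge0$ for all $\lambda_l\in[0,N]$. In particular $\tilde\lambda_ls_l\le0$, and $s_l\ge0$ whenever $\tilde\lambda_l<N$.

By (H2) we have $\ip{a_l(\tilde d)}{x_{\tilde d}-\tilde x}\le s_l-\delta$. Taking $z=x_{\tilde d}$ in \eqref{lower} and using \eqref{N}, we obtain
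\begin{equation}\label{mult}
\delta\sum_l\tilde\lambda_l\le\ip{F(\tilde d,\tilde x)-b}{x_{\tilde d}-\tilde x}<\delta N .
\end{equation}
Hence $s_l\ge0$ and $\tilde\lambda_ls_l=0$ for all $l$, and so $\tilde x\in K(\tilde d)$. For $z\in K(\tilde d)$, the sum in \eqref{lower} is at most $\sum_l\tilde\lambda_ls_l=0$. Thus $\ip{F(\tilde d,\tilde x)-b}{z-\tilde x}\ge0$. Together with \eqref{upper}, this shows that $(\tilde d,\tilde x)$ solves the QVI.
\end{proof}

\subsection{Case of Unbounded Constraint Maps}

For unbounded constraints, a coercivity condition takes the place of the bound in Theorem \ref{bounded}.

\begin{theorem}\label{unbounded}
Assume (H1)--(H3). Suppose there are $c,M>0$ and $\rho\in L^2([0,1])$ such that $|x_d|\le\rho$ and, for all $x\in C(t,d)$,
\[
|\varphi(t,d,x)|\le M|x|+\rho(t),\qquad
\langle\varphi(t,d,x),x-x_d(t)\rangle\ge c|x-x_d(t)|^2-\rho(t)^2 .
\]
Then the conclusions of Theorem \ref{bounded} hold.
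\end{theorem}

\begin{proof}
The preceding proof used boundedness in three places. The first was the admissibility of the maps \eqref{g}, which now follows from the coercive case of Lemma \ref{normal}(ii).

The second was the norm continuity of $\gamma$. Put $v_d=|b|+N\sum_l|a_l(d)|$. Lemma \ref{normal}(i) with $y=x_d(t)$ gives $c|\gamma-x_d|^2-\rho^2\le v_d|\gamma-x_d|$ almost everywhere. Hence
\[
|\gamma(d,\lambda)|\le(1+c^{-1/2})\rho+c^{-1}v_d .
\]
The sets $a_l(D)$ are compact in $L$, so the functions $v_d^2$ are uniformly integrable. By Vitali's theorem, $\gamma$ is norm continuous.

The third was \eqref{mult}. Its middle term is now at most $\|\rho\|_{L^2}^2+\|b\|_{L^2}^2/(4c)$, and we choose $N$ so that $\delta N$ exceeds this number.
\end{proof}

\subsection{Sharpness of the Exponent}

Below the exponent $1-1/k$, the operator can absorb the perturbation completely.

\begin{theorem}\label{sharp}
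Let $k\ge2$ and $0<\alpha<1-1/k$. Take $D=[0,1]$, $C(t,d)=[-4,4]^k$ and $q=0$. There are a bounded continuous $\varphi$, uniformly $\alpha$-H\"older in $x$, and a continuous $f:D\times L\to\R$, affine in $x$, with the following properties. Conditions (H1), (H2) and (H4) hold, but QVI$(F-b,f,K)$ has no solution whenever $\|b\|_\infty<1/2$ and all coordinates of $b(t)$ are irrational for a.e.\ $t$.

In particular, there is a large set of $b$ such that the problem is unsolvable for all its members with $\|b\|_\infty<1/2$. For $b=\varepsilon W$ it is unsolvable with probability tending to $1$ as $\varepsilon\to0$.
\end{theorem}

\begin{proof}
\emph{A Cantor function.} Let $N\ge2$ be an integer, $M=N^{k-1}$ and $R=8N^k$. Since $\log M/\log R\to1-1/k$ as $N\to\infty$, we may fix $N$ with $R^\alpha\le M$. Define
\[
E=\Bigl\{\sum_{n\ge1}a_nR^{-n}:a_n\in\{0,\dots,M-1\}\Bigr\},\qquad
\theta\Bigl(\sum_na_nR^{-n}\Bigr)=\sum_na_nM^{-n}.
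\]
Then $E\subset[0,1]$, and $\theta$ is non-decreasing from $E$ onto $[0,1]$. Extend $\theta$ continuously to $\R$ so that it is constant on each component of $\R\setminus E$. These constant values are rational, so
\begin{equation}\label{irr}
\theta(z)\notin\mathbb Q\quad\Longrightarrow\quad z\in E .
\end{equation}
If the digits of two points of $E$ first differ at place $n$, their distance is at least $R^{-n}/2$, while their images differ by at most $M^{1-n}\le MR^{-n\alpha}$. Hence $\theta$ is $\alpha$-H\"older on $E$, and so on $\R$.

\emph{The set $E^k$ lies on a Lipschitz graph.} Define $P:\R^k\to\R^{k-1}$ by $(Pz)_j=z_j+N^{-j}z_k$. We claim that
\begin{equation}\label{lattice}
|Pa|_\infty\ge1/N\quad\text{for all }a\in\mathbb Z^k\text{ with }0<|a|_\infty<M .
\end{equation}
Suppose $|Pa|_\infty<1/N$. If $N^{j-1}$ divides $a_k$, then $(Pa)_j\in N^{-1}\mathbb Z$, so $(Pa)_j=0$ and $N^j$ divides $a_k$. By induction, $Pa=0$ and $M$ divides $a_k$. If $|a|_\infty<M$, this forces $a=0$, which proves \eqref{lattice}.

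Let the digit vectors of $z,z'\in E^k$ first differ at place $n$. Then $|z_k-z_k'|\le2MR^{-n}$, and by \eqref{lattice}
\[
|Pz-Pz'|_\infty\ge R^{-n}\Bigl(\frac1N-\frac{2M}{R-1}\Bigr)\ge\frac{R^{-n}}{2N}.
\]
Thus $z_k$ is a Lipschitz function of $Pz$ on $E^k$. Extending and truncating this function, we obtain a Lipschitz map $\ell:\R^{k-1}\to[0,1]$ with
\begin{equation}\label{graph}
z_k=\ell(Pz)\quad\text{for all }z\in E^k .
\end{equation}

\emph{The data.} Put $\psi(s)=s-\max\{-1,\min\{1,s\}\}$. Let $S_d(t)=\sin(\pi t/d)$ for $d>0$, and $S_0=0$. For $x=(\xi,s)\in\R^{k-1}\times\R$ define $z=z(t,d,x)$ by
\[
z_k=\ell(\xi)+\psi(s)-d\,S_d(t),\qquad z_j=\xi_j-N^{-j}z_k\quad(j<k),
\]
so that $Pz=\xi$. Set
\[
\varphi_j(t,d,x)=\theta(z_j)-\tfrac12\quad(j\le k),\qquad
f(d,x)=\int_0^1s(t)S_d(t)\,dt-\tfrac14 .
\]
The map $\varphi$ is bounded, continuous and uniformly $\alpha$-H\"older in $x$. The function $f$ is continuous, at $d=0$ by the Riemann--Lebesgue lemma. Conditions (H1) and (H2) are clear. The function $d\,S_d(t)$ is bounded by $r$ for $d\le r$, and is $(1+\pi/r)$-Lipschitz in $d$ on $[r,1]$. Hence the family \eqref{g} has nets of polynomial size, and (H4) holds.

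\emph{There is no solution.} Let $b$ be as in the statement and suppose $(d,x)$ is a solution. For a.e.\ $t$, the point $x(t)$ solves the VI for $\varphi(t,d,\cdot)-b(t)$ on $[-4,4]^k$. On this cube $|z_k|\le5$. It follows from the formulas that $z_j\ge1$ on the face $x_j=4$ and $z_j\le0$ on the face $x_j=-4$, for each $j\le k$. So $\varphi_j-b_j$ is positive on the first face and negative on the second, and $x(t)$ lies on neither. Therefore $\varphi(t,d,x(t))=b(t)$.

By \eqref{irr} we have $z\in E^k$. Then \eqref{graph} gives $z_k=\ell(\xi(t))$, that is,
\[
\psi(s(t))=d\,S_d(t)\quad\text{for a.e.\ }t .
\]
The perturbation does not appear in this equation. If $d>0$, it implies $s(t)S_d(t)\ge|S_d(t)|$, whence
\[
f(d,x)\ge\frac{2d}{\pi}\Bigl\lfloor\frac1d\Bigr\rfloor-\frac14\ge\frac1\pi-\frac14>0 .
\]
The required inequality $f(d,x)(d'-d)\ge0$ then fails for $d'=0$. If $d=0$, then $f(d,x)=-1/4$ and it fails for $d'=1$.

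Finally, the functions $b$ with irrational coordinates almost everywhere form a large set. This is Lemma \ref{avoid} for the identity map and countably many cubes covering the rational coordinate hyperplanes. By Fubini's theorem, $\varepsilon W$ almost surely belongs to this set.
\end{proof}

\begin{remark}
\begin{itemize}
\item[(a)] Theorem \ref{bounded} does not hold for every $b$. Take $k=1$, $C=[-1,1]$, $b=0$ and the smooth function $\varphi=-e^{-1/d}S_d(t)$, equal to $0$ at $d=0$. For $d>0$ the pointwise solution is the sign of $S_d$. With the above $f$ there is again no solution.
\item[(b)] Theorem \ref{selection} fails for Brownian paths if an entropy exponent $\kappa>2$ is allowed in Definition \ref{family}. Take $k=1$, let $D$ be a large closed ball of $C^{0,1/\kappa}$ with the uniform metric, and put $g_d(t,w)=d(t)+\psi(w)$. With positive probability, $d=W+c$ lies in $D$ for all small constants $c$. For $b=W$ the equation becomes $\psi(w)=-c$, whose solution jumps at $c=0$.
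\end{itemize}
\end{remark}

\section{Application to Dynamic Competitive Equilibrium with Externalities and Memory}

There are $n$ agents and $m$ goods, and $k=nm$. Let $C_L$ be the positive cone of $L^2([0,1],\R^m)$, whose inner product is also written $\ip{\cdot}{\cdot}$. Agent $i$ has an endowment $e_i\in C_L\setminus\{0\}$, and $e=\sum_ie_i$. Prices and budget sets are those of \cite{SV}:
\[
\mathcal P=\Bigl\{p\in C_L:\int_0^1\sum_jp^j(t)\,dt=1\Bigr\},\qquad
M_i(p)=\{y\in C_L:\ip{p}{y-e_i}\le0\}.
\]
An allocation $x=(x_1,\dots,x_n)\in C_L^n$ generates a vector $\mathcal Hx$ of stocks, such as habits or pollution. The utility of agent $i$ is
\[
\mathcal U_i(x)=\int_0^1u_i\bigl(t,x(t),(\mathcal Hx)(t)\bigr)\,dt .
\]
Given tastes $b=(b_1,\dots,b_n)\in B$, let $\mathcal E(b)$ be the economy with utilities $\mathcal U_i^b(x)=\mathcal U_i(x)+\ip{b_i}{x_i}$. The path $b$ is a parameter known to all agents. The set of feasible allocations is $\mathcal A=\{x\in C_L^n:\sum_ix_i=e\text{ a.e.}\}$.

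\begin{definition}\label{eqdef}
A pair $(\bar p,\bar x)\in\mathcal P\times\mathcal A$ is an \emph{equilibrium} of $\mathcal E(b)$ if, for each $i$, the plan $\bar x_i$ lies in $M_i(\bar p)$ and maximizes $\mathcal U_i^b(\cdot,\bar x_{-i})$ over this set.
\end{definition}

Market clearing at almost every instant implies the integrated clearing condition of \cite{SV}. We assume the following.
\begin{itemize}
\item[(A1)] $\mathcal H:L\to L^2([0,1],\R^r)$ is a compact linear operator.
\item[(A2)] The function $u_i(t,x,h)$ is measurable in $t$ and $C^1$ in $(x,h)\in\R^k_+\times\R^r$, and $u_i(\cdot,0,0)$ is integrable. Moreover $|\nabla u_i(t,x,h)|\le M(|x|+|h|)+\rho(t)$ with $\rho\in L^2$, and $\nabla_{x_i}u_i(t,\cdot,h)$ is locally $\alpha$-H\"older for a fixed $\alpha\in(1-1/k,1]$.
\item[(A3)] $\mathcal U_i$ is concave in the agent's own plan $x_i$.
\end{itemize}
No sign or smallness condition is placed on the externalities. For Brownian tastes we also use the following assumption.
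\begin{itemize}
\item[(A4)] The functions $e$ and $\rho$ are bounded, and $\nabla_{x_i}u_i$ is Lipschitz in $h$ on bounded sets of $(x,h)$, uniformly in $t$. Moreover $(\mathcal Hx)(t)=\int_0^t\Theta(t,s)x(s)\,ds$ with a Lipschitz kernel $\Theta$.
\end{itemize}

By (A2), the derivative of $\mathcal U_i$ with respect to $x_i$, along segments in $C_L$, is represented by
\begin{equation}\label{grad}
\nabla_i\mathcal U_i(x)=\nabla_{x_i}u_i(\cdot,x,\mathcal Hx)+V_i(x),\qquad
V_i(x)=\bigl(\mathcal H^*\nabla_hu_i(\cdot,x,\mathcal Hx)\bigr)_i .
\end{equation}
We say that \emph{goods are desirable} in $\mathcal E(b)$ if there is a measurable function $\underline u>0$ which is a lower bound for every component of $\nabla_i\mathcal U_i(x)+b_i$, for all $i$ and all $x\in\mathcal A$. If the unperturbed marginal utilities on $\mathcal A$ are at least $c>0$, this holds whenever $\|b\|_\infty<c$.

\begin{lemma}\label{negishi}
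Suppose (A1)--(A3) hold and goods are desirable in $\mathcal E(b)$. Let $x\in\mathcal A$ and $\omega_1,\dots,\omega_n>0$. Put $\pi_i=\omega_i(\nabla_i\mathcal U_i(x)+b_i)$ and $p^j=\max_i\pi_i^j$. If
\[
\ip{\pi_i}{x_i}=\ip{p}{x_i}=\ip{p}{e_i}\quad\text{for all }i,
\]
then a positive multiple of $p$ forms an equilibrium with $x$.
\end{lemma}

\begin{proof}
The price $p$ is square integrable and strictly positive, so it can be normalized. Clearly $x_i\in M_i(p)$. For $y\in M_i(p)$, concavity gives
\[
\omega_i\bigl(\mathcal U_i^b(y,x_{-i})-\mathcal U_i^b(x)\bigr)\le\ip{\pi_i}{y-x_i}\le\ip{p}{y}-\ip{p}{e_i}\le0 .\qedhere
\]
\end{proof}

\begin{theorem}\label{economy}
Assume (A1)--(A3). There is a large set $\mathcal R\subset B$ such that $\mathcal E(b)$ has an equilibrium for every $b\in\mathcal R$ for which goods are desirable. If (A4) also holds, then $b_0+\varepsilon W\in\mathcal R$ almost surely, for every $b_0\in B$ and $\varepsilon>0$.
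\end{theorem}

\begin{proof}
\emph{The parameter set.} Define $\Phi(x)=(\mathcal Hx,V_1(x),\dots,V_n(x))$ on $\mathcal A$. By (A2), the superposition operators in \eqref{grad} are norm continuous and bounded on bounded sets. Since $\mathcal H$ and $\mathcal H^*$ are compact, $\Phi$ is continuous with relatively compact range. Hence $D_0=\overline{\mathrm{conv}}\,\Phi(\mathcal A)$ is a convex compact subset of a Hilbert space. It does not depend on $b$. For integers $N>n$ put
\[
\Omega_N=\Bigl\{\omega\in\R^n:\omega_i\ge1/N,\ \sum_i\omega_i=1\Bigr\},\qquad D^N=D_0\times\Omega_N .
\]

Let $\Pi_t$ be the projection onto the compact set $C(t)=\{x\in\R^k_+:\sum_ix_i=e(t)\}$. For $d=(h,v,\omega)\in D^N$ define
\begin{align*}
G_i(t,d,x)&=\nabla_{x_i}u_i(t,x,h(t))+v_i(t),\\
g_d(t,w)_i&=-G_i(t,d,\Pi_tw)+\omega_i^{-1}(w-\Pi_tw)_i .
\end{align*}
This is a continuous family of locally $\alpha$-H\"older maps. Each $g_d(t)$ differs from a positive diagonal linear map by a bounded map, so it is admissible.

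Under (A4), both $\mathcal H$ and $\mathcal H^*$ send bounded subsets of $L^\infty$ to bounded sets of Lipschitz functions. Then $D_0$ is bounded in $C^{0,1}$. On bounded sets of $w$, the map $g_d$ is Lipschitz in $d$ for the uniform norms, so the family is thin. Let $\mathcal R$ be the intersection over $N$ of the sets given by Theorem \ref{selection}.

\emph{Reduction to a VI.} Fix $b\in\mathcal R$ for which goods are desirable. The numbers $\ip{\nabla_i\mathcal U_i(x)+b_i}{x_i}$, $x\in\mathcal A$, have a finite upper bound $M_b$. Choose $N$ so that
\begin{equation}\label{choice}
\frac{M_b}{N}<\frac1n\int_0^1\underline u(t)\sum_je_i^j(t)\,dt\quad\text{for all }i .
\end{equation}
For $d\in D^N$ let $w_d$ be given by Theorem \ref{selection}, and put
\[
x(d)(t)=\Pi_tw_d(t),\qquad \pi_i(d)=\omega_i\bigl(G_i(\cdot,d,x(d))+b_i\bigr),\qquad p^j(d)=\max_i\pi_i^j(d).
\]
We have $x(d)\in\mathcal A$. By dominated convergence $x(d)$ is norm continuous in $d$, and hence so are $\pi(d)$ and $p(d)$.

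The equation $g_d(t,w_d(t))=b(t)$ says that $\pi(d)(t)=w_d(t)-\Pi_tw_d(t)$. Thus $x(d)(t)$ maximizes $\langle\pi(d)(t),\cdot\rangle$ over $C(t)$. In other words, good $j$ goes only to agents with $\pi_i^j=p^j$. Therefore
\begin{equation}\label{slack}
\ip{\pi_i(d)}{x_i(d)}=\ip{p(d)}{x_i(d)}\quad\text{for all }i .
\end{equation}

Let $\zeta_i(d)=\ip{p(d)}{x_i(d)-e_i}$, so that $\sum_i\zeta_i(d)=0$. Apply Theorem \ref{browder} on $D^N$ to
\[
d=(h,v,\omega)\longmapsto\bigl((h,v)-\Phi(x(d)),\ \zeta(d)\bigr).
\]
Fix a solution $d$ and omit it from the notation. Testing with the point $(\Phi(x),\omega)$ gives $(h,v)=\Phi(x)$. By \eqref{grad}, this means that $\pi_i=\omega_i(\nabla_i\mathcal U_i(x)+b_i)$. Varying only the weights shows that $\omega$ minimizes $\langle\zeta,\cdot\rangle$ over $\Omega_N$.

\emph{The budgets balance.} Suppose $\zeta_i>0$ for some $i$. Then another coordinate of $\zeta$ is negative, and minimality forces $\omega_i=1/N$. By \eqref{slack} we get $\ip{p}{x_i}\le M_b/N$. On the other hand, some weight is at least $1/n$, so $p^j\ge\underline u/n$ for all $j$. Now \eqref{choice} gives $\ip{p}{x_i}<\ip{p}{e_i}$, a contradiction. Hence $\zeta=0$, and Lemma \ref{negishi} yields an equilibrium.
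\end{proof}

The perturbation of tastes cannot be omitted, nor replaced by a perturbation of endowments.

\begin{theorem}\label{noeq}
Let $n=2$ and $m=4$. There are an operator $\mathcal H$ and functions $u_1,u_2$ of class $C^\infty$ in $(t,x,h)$, with each $\mathcal U_i$ linear in $x_i$ and all components of $\nabla_i\mathcal U_i$ in $[1,3]$, for which the following holds. For all bounded endowments with
\[
8\le e^j(t)\le10\quad(j=1,2,3),\qquad e_i^4(t)\ge50\quad(i=1,2),
\]
conditions (A1)--(A4) are satisfied and $\mathcal E(0)$ has no equilibrium.
\end{theorem}

\begin{proof}
\emph{Construction.} There is a continuous function $\varrho:[0,1]\to(0,1)$ which agrees with each Lipschitz function only on a null set. To see this, apply Lemma \ref{avoid} in dimension one, with $g_d(t,w)=d(t)$ and $d$ ranging over the balls of $C^{0,1}$ of integer radius, and recall that large sets are dense. Extend $\varrho$ continuously to $\R$, with values in $(0,1)$.

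Write $\mathbf n(\vartheta)=(\cos\vartheta,\sin\vartheta)$ and consider the open set
\[
O=\bigl\{(t,y)\in\R\times\R^2:\ y\notin[0,\infty)\,\mathbf n(\varrho(t))\bigr\}.
\]
For $(t,y)\in O$ let $\vartheta(t,y)$ be the argument of $y$ in the interval $(\varrho(t),\varrho(t)+2\pi)\subset(0,8)$. Locally this is a fixed branch of the argument of $y$, so $\vartheta$ is smooth on $O$.

Choose smooth functions $a_l\ge0$, compactly supported in $O$, whose sets of positivity cover $O$. Scale them so that $a_l$ and $a_l\vartheta$ have $C^l$ norm at most $2^{-l}$. Then $a=\sum_la_l$ is positive exactly on $O$. Both $a$ and $a\vartheta$, extended by zero, are smooth on $\R^3$ with bounded derivatives. Let $\beta$ be a smooth non-decreasing function which equals the identity on $[0,8]$ and is locally constant outside $[-1,9]$.

Define $(\mathcal Hx)(t)=\int_0^t(x_2^1(s),x_2^2(s))\,ds$. With $y=h-(2t,2t)$, put
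\begin{align*}
\chi^1&=x_2^1-2+\cos x_2^3, & \chi^2&=x_2^2-2+\sin x_2^3,\\
\chi^3&=a(t,y)\bigl(\beta(x_2^3)-\vartheta(t,y)\bigr), & \chi^4&=0,
\end{align*}
and
\[
u_1=\sum_{j=1}^4(2+\tanh\chi^j)\,x_1^j,\qquad u_2=2\sum_{j=1}^4x_2^j .
\]
The functions $\chi^j$ depend only on $t$ and on the plan of agent $2$, and they have bounded derivatives. The stated properties of the utilities and (A1)--(A4) follow.

\emph{First order conditions.} Suppose $(p,x)$ is an equilibrium. Agent $i$ maximizes $\ip{\psi_i}{\cdot}$ over $M_i(p)$, where $\psi_1^j=2+\tanh\chi^j$ and $\psi_2^j=2$. Since $\psi_i^j\ge1$, all prices are positive almost everywhere and both budgets are exhausted. Let $\lambda_i=\ip{\psi_i}{x_i}/\ip{p}{e_i}>0$. Any non-zero $z\in C_L$ can be scaled to exhaust the budget, so $\ip{\psi_i}{z}\le\lambda_i\ip{p}{z}$, with equality for $z=x_i$. Thus
\begin{equation}\label{foc}
\psi_i^j\le\lambda_ip^j\ \text{ a.e., with equality a.e.\ where }x_i^j>0 .
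\end{equation}
Each good is consumed by someone, so $p^j=\max_i\psi_i^j/\lambda_i$. With $\lambda=\min_i\lambda_i$, we get $p^4=2/\lambda$ and $p^j\le3/\lambda$. An agent with $\lambda_i>\lambda$ would consume none of good $4$. That agent would spend at most $90/\lambda$ out of a wealth of at least $100/\lambda$, which is impossible. Hence $\lambda_1=\lambda_2$.

Let $j\le3$. Where $\chi^j>0$, condition \eqref{foc} gives $x_2^j=0$, and the formula for $\chi^j$ then gives $\chi^j\le0$. Where $\chi^j<0$, it gives $x_2^j=e^j\ge8$, and the formula gives $\chi^j\ge0$. So $\chi^1=\chi^2=\chi^3=0$ almost everywhere.

\emph{The contradiction.} The Lipschitz path $y(t)=(\mathcal Hx)(t)-(2t,2t)$ starts at $0$. Since $\chi^1=\chi^2=0$, we have $y'=-\mathbf n(x_2^3)$, so $|y'|=1$ almost everywhere. Since $\chi^3=0$, we have $x_2^3=\vartheta(t,y)$, and thus $y'=-y/|y|$, for a.e.\ $t$ with $(t,y(t))\in O$.

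On each compact interval where $y\ne0$, the path has a Lipschitz argument. This argument agrees with $\varrho$ modulo $2\pi$ only on a null set. Hence $(t,y(t))\in O$ for a.e.\ $t$ with $y(t)\ne0$. It follows that $(|y|^2)'=-2|y|\le0$ almost everywhere. So $y\equiv0$, which contradicts $|y'|=1$.
\end{proof}

\begin{remark}
In the economy of Theorem \ref{noeq}, goods are desirable whenever $\|b\|_\infty<1$. By Theorem \ref{economy}, $\mathcal E(\varepsilon W)$ therefore has an equilibrium with probability tending to $1$ as $\varepsilon\to0$, although $\mathcal E(0)$ has none.
\end{remark}

\end{document}
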